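# Inference under Self-Selected Staggered Adoption: A Sharp Threshold for Coverage without Exogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a panel with staggered adoption, each of $N$ units decides when, during $T$ periods, to take up an irreversible treatment. Confidence intervals for individual treatment effects in a rank-$r$ factor model are justified by assuming that these decisions are independent of the noise in the outcomes. We remove this assumption: adoption times may depend in any way on the past and future noise of every unit. The price of doing so is governed by $\varepsilon=\sqrt{N/(r(N+T))}$. With a bounded number of adoption dates, the level $1-\alpha$ intervals of Xia, Yan and Wainwright miss a fraction $\alpha+O(\varepsilon)+o(1)$ of the treated entries, simultaneously over all well-conditioned adoption patterns. A rounding step handles any number of dates, at a cost polylogarithmic in $1/\varepsilon$. Conversely, every procedure loses order $\varepsilon$ in either coverage or length. Hence intervals of the optimal exogenous length can keep their average coverage under arbitrary self-selection if and only if $r(1+T/N)\to\infty$. Otherwise, widening by a constant factor is necessary and sufficient.

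## 1 Introduction

Policies are often evaluated by following $N$ units over $T$ periods, during which some units take up the policy and keep it. Their untreated outcomes are then missing, and matrix completion imputes them from a low-rank model [ABD+21, BN21]. Yan and Wainwright [YW24] gave a spectral procedure whose entrywise confidence intervals have instance-optimal length under Gaussian noise. Xia, Yan and Wainwright [XYW24] extended these intervals to heteroskedastic noise. They used them to count the states and years in which Medicaid expansion had a significant effect.

The paper [XYW24] stresses that units choose whether and when to adopt. Its coverage theorem, however, treats the adoption pattern as fixed. This amounts to *strict exogeneity*: the choice may depend on the latent factors, but not on the noise. A state that expands Medicaid after an unusually bad year violates this assumption. So does a state that expects a bad year. We ask what remains valid when the assignment mechanism is completely unrestricted.

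This paper makes two contributions. The first is a coverage guarantee that holds on a single event for all well-conditioned adoption patterns at once. It shows that the effect of self-selection on the fraction of intervals that miss is controlled by

$$
\varepsilon:=\sqrt{\frac{N}{r(N+T)}}. \tag{1}
$$

Thus self-selection is asymptotically harmless if the panel is long ($T\gg N$) or if the rank grows, however slowly. The second contribution is a matching lower bound for all procedures. We also show that coverage averaged over entries is the appropriate goal, because a single prescribed entry cannot be estimated consistently at this level of generality.

Section 2 reviews earlier work and sets up the model. Section 3 describes the routine and states its guarantees informally. Section 4 gives the lower bounds, and Section 5 discusses limitations. The precise upper bound and all proofs are in the appendices.

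## 2 Background and problem formulation

### 2.1 Self-selection in panel data

Selection on transitory shocks has been a concern since Ashenfelter and Card [AC85], and it typically breaks parallel trends [GSW22]. The distributional theory of causal matrix completion takes the pattern to be fixed, or exogenous given the factors [BN21, CY23, YW24, XYW24, ADSS26]. So does recent work on linear functionals [BBK26]. Arkhangelsky and Imbens [AI24] name the removal of strict exogeneity as a direction for research.

The closest results that we know are those of Arkhangelsky and Hirshberg [AH23] and Zhang [Zha26]. They allow selection on past outcomes and latent characteristics. They study average effects, and they assume independent units, overlap, and no selection on future shocks. We study individual effects in a more restrictive outcome model, and we make no probabilistic assumption on the assignment.

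Our criterion is the false coverage proportion of Benjamini and Yekutieli [BY05]. We also use a principle from adaptive data analysis: a selection described by few bits can cause only limited bias [DFH+15, RZ16].

### 2.2 Panel data with self-selected adoption

We write $n=\min\{N,T\}$ and $z=\Phi^{-1}(1-\alpha/2)$, and $\phi$ for the standard normal density. For matrices, $\|\cdot\|$ is the spectral norm, $\mathsf s_r$ the $r$-th singular value, $X^+$ the pseudoinverse, and $\circ$ the entrywise product. Index sets as subscripts denote submatrices, and $\Pi_J$ is the coordinate projection onto $J$.

**Counterfactual outcomes:** The untreated outcomes form the full $N\times T$ matrix $Y(0)=M^\star+E$. Let $\pi_i$ be the last untreated period of unit $i$, with $\pi_i=T$ if it never adopts. Each $\pi_i$ belongs to a fixed set $\mathcal D$ of dates, with least element $T_0$ and greatest element $T$. We observe $Y_{it}=Y_{it}(0)$ for $t\le\pi_i$. Put

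$$
\Omega=\{(i,t):t>\pi_i\},\qquad m=|\Omega|,\qquad J_t=\{j:\pi_j\ge t\}.
$$

As in [XYW24], the individual treatment effect at $(i,t)\in\Omega$ is $Y_{it}-M^\star_{it}$. It therefore suffices to give intervals for $M^\star_{it}$.

**Low-rank factor model:** Let $M^\star=U\Sigma V^\top$ be a singular value decomposition (SVD) of known rank $r$. Denote the rows of $U$ and $V$ by $u_i$ and $v_t$. We assume:

- **(A1)** The $E_{it}$ are independent and centered, with variances $\sigma_{it}^2\ge\sigma^2$ and $\|E_{it}\|_{\psi_2}\le\kappa\sigma$.
- **(A2)** The ratios $N\|u_i\|_2^2/r$ and $T\|v_t\|_2^2/r$ all lie in $[1/\mu,\mu]$.
- **(A3)** $V_{[T_0]}^\top V_{[T_0]}\succeq c_0I$.

The inverse signal-to-noise ratio is $\rho=\sigma\sqrt{N+T}/\mathsf s_r(M^\star)$. Constants $c,C$ depend only on $(\kappa,\mu,c_0)$, and a subscript indicates any further dependence.

**Adoption rules:** An *adoption rule* is any conditional law of $\pi$ given the potential outcomes. We call a pattern *admissible* if

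$$
U_{J_T}^\top U_{J_T}\succeq c_0I\qquad\text{and}\qquad m\ge c_0NT .
$$

That is, the never-treated units span the loading space, and a constant fraction of the entries are treated. This restricts the realized pattern and says nothing about how it was chosen.

**Coverage and length:** Define the regression operators

$$
Q_t=U(U_{J_t}^\top U_{J_t})^{-1}U^\top\Pi_{J_t},\qquad R_d=V(V_{[d]}^\top V_{[d]})^{-1}V^\top\Pi_{[d]},
$$

and the variances

$$
\gamma^\star_{it}=\sum_j(Q_t)_{ij}^2\,\sigma_{jt}^2+\sum_s(R_{\pi_i})_{ts}^2\,\sigma_{is}^2 .
$$

For a pattern fixed in advance, $\gamma^\star_{it}$ is the asymptotic variance in [XYW24]. For i.i.d. Gaussian noise it matches the lower bound of [YW24]. We assess intervals $\mathsf{CI}_{it}$ by their false coverage proportion and their normalized length:

$$
\mathrm{FCP}=\frac1m\sum_{\Omega}\mathbf 1\{M^\star_{it}\notin\mathsf{CI}_{it}\},\qquad
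\mathrm{Len}=\frac1m\sum_{\Omega}\frac{|\mathsf{CI}_{it}|}{2\sqrt{\gamma^\star_{it}}}.
$$

The exogenous benchmark is $\mathbb E\,\mathrm{FCP}\approx\alpha$ with $\mathrm{Len}\approx z$. An effect declared significant with the wrong sign is a miss, so FCP also bounds the fraction of entries with such a declaration.

## 3 Inferential routines under self-selection

### 3.1 Confidence intervals for a general staggered design

We use the routine `StaggeredConf` of [XYW24]. For $(i,t)\in\Omega$, set

$$
J=J_t\subset J'=J_{\pi_i},\qquad P=[\pi_i]\subset P'=\big[\min_{j\in J}\pi_j\big].
$$

1. Compute the rank-$r$ truncated SVD $\widehat M^{\rm left}$ of $Y_{J',P}$, with left singular vectors $\widehat U$.
2. Compute the rank-$r$ truncated SVD $\widehat M^{\rm up}$ of $Y_{J,P'}$, with right singular vectors $\widehat V$.
3. Let $\widehat E^{\rm left}$ and $\widehat E^{\rm up}$ be the residuals of these two fits. Set $\widehat Q=\widehat U\widehat U_J^+$ and $\widehat R=\widehat V\widehat V_P^+$.
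4. Return $\mathsf{CI}_{it}=[\widehat M_{it}\pm z\widehat\gamma_{it}^{1/2}]$, where

$$
\widehat M_{it}=(\widehat Q\widehat M^{\rm up})_{it},\qquad
\widehat\gamma_{it}=\sum_{j\in J}\widehat Q_{ij}^2(\widehat E^{\rm up}_{jt})^2+\sum_{s\in P}\widehat R_{ts}^2(\widehat E^{\rm left}_{is})^2 .
$$

When there are many dates, we use a *rounded routine*. Fix a grid of at most $K$ dates from $T_0$ to $T$, with gaps at most $\lceil T/(K-1)\rceil$. Round each $\pi_i$ down to the grid, run the routine, and report the intervals on the original set $\Omega$. Each unit loses at most $2T/K$ observations.

### 3.2 Coverage guarantees

**Theorem 1** (Informal; see Appendix A.1). *Assume (A1)–(A3), $\rho\to0$, and $r^5/n\to0$. For Gaussian noise, $r/n\to0$ suffices. Each of the following holds with probability tending to one, simultaneously over all admissible patterns.*

*(a) With a bounded number of dates, the unmodified intervals satisfy*

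$$
\mathrm{FCP}=\alpha+O(\varepsilon)+o(1),\qquad \mathrm{Len}=z+o(1).
$$

*(b) With any number of dates, if $\varepsilon\to0$, then the rounded routine with $K\to\infty$ slowly enough has $\mathrm{FCP}\to\alpha$ and $\mathrm{Len}\to z$.*

*(c) With any number of dates, any $\varepsilon$, and any fixed $\beta\in(0,1/2)$, the rounded routine with fixed $K$ and a critical value of order $\sqrt{\log(1/\beta)}+\varepsilon/\sqrt\beta$ has $\mathrm{FCP}\le\beta+o(1)$.*

Since the event does not depend on the pattern, the theorem applies to every adoption rule.

**Some proof intuition:** Because treatment is irreversible, a pattern with $K$ dates is described by $N\log_2K$ bits. The estimation errors have about $r(N+T)$ degrees of freedom. For a fixed pattern, a deviation of size $x$ in FCP should therefore have probability $\exp(-cx^2r(N+T))$. A union bound then suggests $x\asymp\varepsilon$.

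Two obstacles stand in the way. First, the entrywise expansions in [YW24, XYW24] fail with polynomially small probability, which is too large for a union over $K^N$ patterns. We replace them by deterministic bounds in Frobenius norm. Second, FCP is a discontinuous function of strongly dependent variables. We obtain its binomial-type tails from a Gaussian Brascamp–Lieb inequality. We then transfer them to sub-Gaussian noise by a Lindeberg argument for Laplace transforms.

## 4 Fundamental limits

In this section the noise is i.i.d. $\mathcal N(0,\sigma^2)$, and $N$ and $T$ are multiples of $2r$. We take $\mu=2$, $c_0=1/8$ and $T_0=T/2$. The constructions use only the dates $T/2$ and $T$, and all treated outcomes are zero.

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $\rho_0>0$, and let $N\ge C_\alpha r$. For every interval procedure there are a matrix $M^\star$ satisfying (A2), (A3) and $\rho\le\rho_0$, and an adoption rule whose patterns are always admissible, such that*

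$$
\mathbb E\,\mathrm{FCP}\ge\alpha+c_\alpha\varepsilon\qquad\text{or}\qquad\mathbb E\,\mathrm{Len}\ge z+c_\alpha\varepsilon .
$$

*This remains true if each summand of $\mathrm{Len}$ is truncated at $z+1/\phi(z)$. When $T\le N$, the rule uses only noise realized before adoption.*

The bound holds for arbitrarily strong factors, and even if the procedure knows the rule. Since $\varepsilon^{-2}=r(1+T/N)$, Theorem 1(b) and the truncated form of Theorem 2 give the threshold.

**Corollary 1.** *Let $\mathcal D=\{T/2,\dots,T\}$, $r/n\to0$ and $\rho_0\to0$. Consider all matrices satisfying (A2), (A3) and $\rho\le\rho_0$, and all rules with admissible patterns. Intervals with $\mathrm{FCP}\le\alpha+o_P(1)$ and $\mathrm{Len}\le z+o_P(1)$ uniformly over this class exist if and only if*

$$
r(1+T/N)\to\infty .
$$

The next result explains why we average over entries.

**Proposition 1.** *For each $k\le T/2$ and $\rho_0>0$, there are two matrices satisfying (A2), (A3) and $\rho\le\rho_0$, each with an adoption rule, under which the data have the same law. The matrices differ by $2\sigma/\sqrt k$ in every entry of $k$ post-adoption columns. The pattern is admissible with probability at least $1-2re^{-cN/r}$.*

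When $N\gg r\log(2r)$, three choices of $k$ are informative.

- With $k=1$, a prescribed treated entry cannot be estimated consistently.
- With $k=\lceil2\beta T\rceil$ and $1/T\le\beta\le1/8$, intervals of half-length below $\sigma/\sqrt k$ have $\mathbb E\,\mathrm{FCP}>\beta$ under one of the two matrices. Since $\sqrt{\gamma^\star_{it}}\asymp\sigma/(\varepsilon\sqrt T)$, the term $\varepsilon/\sqrt\beta$ in Theorem 1(c) is necessary.
- With $k=T/2$, the overall average effect is ambiguous at scale $\sigma/\sqrt T$. This is far above its exogenous standard error. So the robustness in Theorem 1 does not extend to intervals for aggregated effects.

## 5 Discussion

Intervals for individual treatment effects can be valid on average without any model for adoption. Irreversibility is essential. If units could switch treatment on and off, the construction of Proposition 1 with $k=1$ could be repeated in every late period. Every treated entry would then be ambiguous at scale $\sigma$.

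Our upper and lower bounds match in order when the number of dates is bounded and the remainder $\delta$ of Appendix A.1 is $O(\varepsilon)$. With many dates, a factor $\log^{5/2}(e/\varepsilon)$ remains. We have not optimized the exponents in $\delta$. Unlike [XYW24], we require constant fractions of never-treated units, pre-treatment periods and treated entries, together with a uniform lower bound on the leverages.

Finally, short panels of small rank, such as the Medicaid data, lie on the unfavorable side of the threshold. For such panels, intervals of nominal length do need an assumption on how units choose to adopt.

## A Coverage guarantees for confidence intervals

### A.1 Precise statement of coverage guarantees

For $K\ge2$, define

$$
\varepsilon_K=\varepsilon\log^{5/2}K,\qquad\delta_0=K\big(\rho+\sqrt{r/n}\big),\qquad\delta=\delta_0^{2/3}+(r^5/n)^{1/8}.
$$

For Gaussian noise, omit the last term of $\delta$.

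**Theorem 3.** *Assume (A1)–(A3), $|\mathcal D|\le K$ and $\rho\le c$. Fix $\alpha\in(0,1)$. With probability at least $1-CN^{-10}$, every admissible pattern satisfies*

$$
|\mathrm{FCP}-\alpha|\le C\varepsilon_K+C_\alpha\delta, \tag{2}
$$

$$
\mathrm{FCP}\le\frac{2\sqrt\alpha+C\varepsilon_K^2}{\log(1/\alpha)}+C_\alpha\delta, \tag{3}
$$

$$
\Big|\frac{\mathrm{Len}}z-1\Big|\le C\delta_0,\qquad
\bigg|\Big(\frac{\sum_\Omega(\widehat M_{it}-M^\star_{it})^2}{\sum_\Omega\gamma^\star_{it}}\Big)^{1/2}-1\bigg|\le C(\varepsilon_K+\delta_0). \tag{4}
$$

*The constant $C_\alpha$ is bounded on compact subsets of $(0,1)$.*

The second bound in (4) shows that the squared error also keeps its exogenous leading constant when $\varepsilon_K+\delta_0\to0$.

**Corollary 2.** *Let $\mathcal D$ be arbitrary, and keep the other assumptions. With the same probability, the rounded routine satisfies, for every admissible pattern,*

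$$
|\mathrm{FCP}-\alpha|\le C(\varepsilon_K+K^{-1})+C_\alpha\delta,\qquad|\mathrm{Len}/z-1|\le C(K^{-1/2}+\delta_0).
$$

*It also satisfies (3) with the right side divided by $c_0$.*

Parts (a) and (b) of Theorem 1 follow directly. For part (c), take $\log(1/\alpha)=C(\log(1/\beta)+\varepsilon^2/\beta)$ in (3), and use $z\le\sqrt{2\log(1/\alpha)}$. The choice $K=\lceil2\varepsilon^{-2}\rceil$ in Corollary 2 gives a loss of order $\varepsilon\log^{5/2}(e/\varepsilon)$, plus remainders, for any number of dates.

### A.2 Proof of Theorem 3

Rescale so that $\sigma=1$. In this appendix, $\pi$ denotes a deterministic admissible pattern.

The Gram matrices in $Q_t$ and $R_d$ lie between $c_0I$ and $I$. By (A2),

$$
\|Q_t\|\le C,\qquad\|(Q_t)_{i,\cdot}\|_2^2\asymp\frac rN,\qquad\|(Q_t)_{\cdot,j}\|_2^2\le\frac{Cr}N,\qquad|(Q_t)_{ij}|\le\frac{Cr}N. \tag{5}
$$

The same bounds hold for $R_d$, $d\ge T_0$, with $T$ in place of $N$. Hence $\gamma^\star_{it}\asymp r/n$ and $\sum_\Omega\gamma^\star_{it}\asymp r(N+T)$.

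For $(i,t)\in\Omega$, define

$$
L_{it}=\big(Q_tE+ER_{\pi_i}^\top-Q_tER_{\pi_i}^\top\big)_{it},\qquad\omega_{it}^2=\operatorname{var}(L_{it}),\qquad X_{it}=L_{it}/\omega_{it}.
$$

The first two terms of $L_{it}$ form the linearization in [XYW24]. The third is negligible for a fixed pattern, but we must keep it to obtain a uniform bound. The three terms involve disjoint entries of $E$, so (5) gives

$$
\gamma^\star_{it}\le\omega_{it}^2\le(1+Cr/n)\,\gamma^\star_{it}. \tag{6}
$$

The proof rests on three lemmas, which are proved in Appendix A.3.

**Lemma 1.** *With probability at least $1-C(N+T)^{-10}$, every admissible pattern satisfies*

$$
\sum_\Omega(\widehat M_{it}-M^\star_{it}-L_{it})^2+\sum_\Omega\Big(\sqrt{\widehat\gamma_{it}}-\sqrt{\gamma^\star_{it}}\Big)^2\le C\delta_0^2\,r(N+T).
$$

**Lemma 2.** *For every matrix $E$, we have $\sum_\Omega L_{it}^2\le C\log^4K\,\|E\|_F^2$.*

Write $X=H\operatorname{vec}(E)$. By Lemma 2, we can fix $\lambda=C(n/r)\log^4K$, the same for all patterns, such that

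$$
\lambda\ge n/r,\qquad\|H\|^2\le\lambda,\qquad\operatorname{cov}(X)\preceq\lambda I,\qquad\frac{\lambda N\log(eK)}m\le C\varepsilon_K^2. \tag{7}
$$

The last inequality uses $m\ge c_0NT$ and $n/T\le2N/(N+T)$.

**Lemma 3.** *Suppose that $\delta\le1$ and $|\theta|\le\theta_0$. Let $\psi:\mathbb R\to[0,1]$ satisfy $\|\psi^{(j)}\|_\infty\le C\delta^{-j}$ for $j=1,2,3$. Then, with $g\sim\mathcal N(0,1)$,*

$$
\frac\lambda m\log\mathbb E\exp\Big(\frac\theta\lambda\sum_\Omega\psi(X_{it})\Big)\le\log\mathbb Ee^{\theta\psi(g)}+C_{\theta_0}|\theta|\delta .
$$

**Proof of (2) and (3).** We may assume that $\delta<\min\{1,z/2\}$, since otherwise both bounds are trivial. Entry $(i,t)$ is missed exactly when $|X_{it}|-z+\xi_{it}>0$, where

$$
\xi_{it}=\frac{|\widehat M_{it}-M^\star_{it}|-|L_{it}|}{\omega_{it}}-z\,\frac{\widehat\gamma_{it}^{1/2}-\omega_{it}}{\omega_{it}} .
$$

Lemma 1 and (6) give $m^{-1}\sum_\Omega\xi_{it}^2\le C_\alpha\delta_0^2\le C_\alpha\delta^3$. So $|\xi_{it}|\ge\delta$ on at most a fraction $C_\alpha\delta$ of $\Omega$.

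Choose functions $\psi_\pm$ as in Lemma 3 with

$$
\mathbf 1\{|x|>z+2\delta\}\le\psi_-(x)\le\mathbf 1\{|x|>z+\delta\},\qquad
\mathbf 1\{|x|>z-\delta\}\le\psi_+(x)\le\mathbf 1\{|x|>z-2\delta\}.
$$

Let $\bar\psi_\pm$ be the average of $\psi_\pm(X_{it})$ over $\Omega$. Then

$$
\bar\psi_--C_\alpha\delta\le\mathrm{FCP}\le\bar\psi_++C_\alpha\delta,\qquad|\mathbb E\psi_\pm(g)-\alpha|\le2\delta .
$$

Fix $\theta$ and $\psi\in\{\psi_-,\psi_+\}$. Apply Markov's inequality at level $(eK)^{-N}$ to each of the at most $K^N$ patterns. By Lemma 3 and (7), with probability at least $1-e^{-N}$, all admissible patterns satisfy

$$
\theta\bar\psi\le\log\mathbb Ee^{\theta\psi(g)}+C\varepsilon_K^2+C_{\theta_0}|\theta|\delta. \tag{8}
$$

For (2), we may assume that $\varepsilon_K\le1$. Hoeffding's lemma bounds the logarithm in (8) by $\theta\,\mathbb E\psi(g)+\theta^2/8$. Taking $(\theta,\psi)=(\pm\varepsilon_K,\psi_\pm)$ proves (2).

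For (3), take $\psi=\psi_+$ and $\theta=\frac12\log(1/\alpha)$. The logarithm is then at most $e^\theta\,\mathbb E\psi_+(g)\le\sqrt\alpha+2\delta/\sqrt\alpha$. Dividing (8) by $\theta$ proves (3).

**Proof of (4).** The length bound follows from Lemma 1 and the Cauchy–Schwarz inequality.

For the second bound, we use [Ver18, Theorem 6.3.2]. If $x$ has independent, centered, unit-variance coordinates with $\psi_2$-norm at most $\kappa$, then $\|Bx\|_2-\|B\|_F$ has $\psi_2$-norm at most $C\kappa^2\|B\|$. Combine this with Lemma 2 and a union bound. With probability at least $1-2e^{-N}$, all admissible patterns satisfy

$$
\Big|\Big(\sum_\Omega L_{it}^2\Big)^{1/2}-\Big(\sum_\Omega\omega_{it}^2\Big)^{1/2}\Big|\le C\sqrt N\log^{5/2}K .
$$

Now apply Lemma 1 and (6), and divide by $(\sum_\Omega\gamma^\star_{it})^{1/2}\asymp\sqrt{r(N+T)}$. ∎

### A.3 Proof of technical lemmas

#### A.3.1 Proof of Lemma 1

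Let $\Xi=E\circ E-\mathbb E[E\circ E]$. With the stated probability,

$$
\|E\|+\|\Xi\|\le C\sqrt{N+T}. \tag{9}
$$

For $E$, this is [Ver18, Theorem 4.4.5]. For $\Xi$, truncate each $E_{it}^2$ at $C\log(N+T)$. With the stated probability this changes no entry, and it changes each mean by $O((N+T)^{-2})$. A matrix with independent centered entries and bounded fourth moments has expected norm $O(\sqrt{N+T})$ [Lat05]. Concentration for convex Lipschitz functions of bounded independent variables [Ver18, Theorem 5.2.16] bounds the deviation by $C\log^{3/2}(N+T)$.

The rest of the proof is deterministic given (9). The set $\Omega$ splits into at most $K^2$ blocks on which $(J,J',P,P')$ is constant. It suffices to bound the contribution of one block by $C(\rho^2+r/n)\,r(N+T)$.

**Weights.** Both $M^\star_{J',P}$ and $M^\star_{J,P'}$ have $r$-th singular value at least $c_0\mathsf s_r(M^\star)$. By Wedin's theorem, the empirical rank-$r$ singular projectors of these two blocks are within $C\rho$ of the true ones in spectral norm.

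Let $W$ contain the top $r$ right singular vectors of $Y_{J',P}$, and put

$$
Q=U_{J'}U_J^+,\qquad R=V_{P'}V_P^+,\qquad\widetilde R=V_{P'}(W^\top V_P)^{-1}W^\top .
$$

The matrices $\widehat Q$, $\widehat R$ and $\widetilde R$ depend on $\widehat U$, $\widehat V$ and $W$ only through their column spans. We may therefore use the bases $\widehat U\widehat U^\top U_{J'}$, $\widehat V\widehat V^\top V_{P'}$ and $WW^\top V_P$. These are within $C\rho$ of $U_{J'}$, $V_{P'}$ and $V_P$. Since $\mathsf s_r(U_J)$ and $\mathsf s_r(V_P)$ are at least $\sqrt{c_0}$, we obtain

$$
\|\widehat Q-Q\|+\|\widehat R-R\|+\|\widetilde R-R\|\le C\rho. \tag{10}
$$

**Point estimates.** By construction, $M^\star_{J',P}\widetilde R^\top=M^\star_{J',P'}$. The columns of $Y_{J',P}\widetilde R^\top$ lie in the span of $\widehat U$, and $\widehat Qx_J=x$ for every $x$ in that span. Thus $\widehat QY_{J,P}\widetilde R^\top=Y_{J',P}\widetilde R^\top$. Together with $\widehat M^{\rm up}=M^\star_{J,P'}+E_{J,P'}-\widehat E^{\rm up}$, this gives the exact identity

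$$
\widehat Q\widehat M^{\rm up}-M^\star_{J',P'}=\widehat QE_{J,P'}+E_{J',P}\widetilde R^\top-\widehat QE_{J,P}\widetilde R^\top-\widehat Q\widehat E^{\rm up}.
$$

Weyl's inequality gives $\|\widehat E^{\rm up}\|\le\|E\|$. The columns of $\widehat E^{\rm up}$ are orthogonal to the top left singular space of $Y_{J,P'}$, and the rows of $Q$ lie in the span of $U_J$. By Wedin's theorem and (10), it follows that $\|\widehat Q\widehat E^{\rm up}\|\le C\rho\|E\|$.

Replacing $(\widehat Q,\widetilde R)$ by $(Q,R)$ in the first three terms produces a matrix whose $(i,t)$ entry on the block is $L_{it}$. The total remainder has rank $O(r)$ and spectral norm at most $C\rho\|E\|$. Its squared Frobenius norm is therefore at most $C\rho^2r(N+T)$.

**Variance estimates.** Write $\widehat E=\widehat E^{\rm up}$, and define

$$
\widehat a_{it}^2=\sum_j\widehat Q_{ij}^2\widehat E_{jt}^2,\qquad\widetilde a_{it}^2=\sum_jQ_{ij}^2E_{jt}^2,\qquad a_{it}^2=\sum_jQ_{ij}^2\sigma_{jt}^2,
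$$

with nonnegative roots. The matrix $\widehat E-E_{J,P'}$ has rank at most $2r$ and norm at most $2\|E\|$. The triangle inequality, (5) and (10) give

$$
\begin{aligned}
\sum_{i,t}(\widehat a_{it}-\widetilde a_{it})^2
&\le2\|\widehat Q-Q\|_F^2\max_j\|\widehat E_{j,\cdot}\|_2^2+2\max_j\|Q_{\cdot,j}\|_2^2\,\|\widehat E-E_{J,P'}\|_F^2\\
&\le C(\rho^2+r/N)\,r(N+T).
\end{aligned}
$$

Next, $\widetilde a_{it}^2-a_{it}^2=((Q\circ Q)\Xi_{J,P'})_{it}$. By (5), we have $a_{it}^2\ge cr/N$ and $\|Q\circ Q\|_F^2\le Cr^3/N^2$. Hence

$$
\sum_{i,t}(\widetilde a_{it}-a_{it})^2\le\frac{CN}r\|Q\circ Q\|_F^2\|\Xi\|^2\le C\frac rN\,r(N+T).
$$

The same argument, applied to $(\widehat R,R)$ and the transpose of $\widehat E^{\rm left}$, handles the second sum in $\widehat\gamma_{it}$. The triangle inequality in $\mathbb R^2$ combines the two parts. ∎

#### A.3.2 Proof of Lemma 2

The first term of $L$ acts on $E$ column by column, and the second acts row by row. By (5), each contributes at most $C\|E\|_F^2$. For the third term, we use the dyadic method of Rademacher and Menshov.

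The sets $J_t$ take at most $K$ nested values $J^1\supset J^2\supset\cdots$. Let $Q^k$ be the corresponding operators. For $x\in\mathbb R^N$, let $\beta_k$ be the coefficient in the regression of $x_{J^k}$ on $U_{J^k}$, and let $S_k$ be its residual sum of squares. Then $Q^kx=U\beta_k$, and for $k<l$,

$$
S_k\ge\|x_{J^l}-U_{J^l}\beta_k\|_2^2=S_l+\|U_{J^l}(\beta_k-\beta_l)\|_2^2\ge S_l+c_0\|(Q^k-Q^l)x\|_2^2 .
$$

By telescoping, the squared increments of $Q^kx$ over non-overlapping index intervals sum to at most $\|x\|_2^2/c_0$.

Put $\ell=1+\lceil\log_2K\rceil$. Let $\mathcal A$ consist of $Q^1$ and the increments over all dyadic intervals of indices. Each $Q^k$ is a sum of at most $\ell$ members of $\mathcal A$, and $\sum_{A\in\mathcal A}A^\top A\preceq(\ell/c_0)I$. Construct $\mathcal B$ from the operators $R_d$ in the same way. By Cauchy–Schwarz,

$$
\sum_\Omega(Q_tER_{\pi_i}^\top)_{it}^2\le\ell^2\sum_{A\in\mathcal A}\sum_{B\in\mathcal B}\|AEB^\top\|_F^2\le\frac{\ell^4}{c_0^2}\|E\|_F^2 .\qquad∎
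$$

#### A.3.3 Proof of Lemma 3

We use the following case of [CDP15, Theorem 1(i)]. If $X$ is a centered Gaussian vector with unit variances and $\operatorname{cov}(X)\preceq\lambda I$, then for nonnegative measurable functions $f_j$,

$$
\mathbb E\prod_jf_j(X_j)\le\prod_j\big(\mathbb Ef_j(X_j)^\lambda\big)^{1/\lambda}. \tag{11}
$$

Taking $f_j=e^{\theta\psi/\lambda}$ proves the lemma for Gaussian noise, with no error term.

In general, let $G$ have independent Gaussian entries with the same means and variances as $E$. Put $F(E)=(\theta/\lambda)\sum_\Omega\psi(X_{it})$. It remains to show that

$$
\big|\log\mathbb Ee^{F(E)}-\log\mathbb Ee^{F(G)}\big|\le C|\theta|\delta m/\lambda, \tag{12}
$$

where constants may now depend on $\theta_0$. We use a multiplicative form of Lindeberg's method (cf. [Cha06]).

**Derivative bounds.** The coefficients of $H$ are given by

$$
\omega_{it}H_{it,js}=(Q_t)_{ij}\mathbf 1\{s=t\}+\mathbf 1\{i=j\}(R_{\pi_i})_{ts}-(Q_t)_{ij}(R_{\pi_i})_{ts}.
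$$

Since $r^5/n\le\delta^8\le1$, the bounds (5) give, for each coordinate $a=(j,s)$,

$$
\max_\Omega|H_{it,a}|\le C\sqrt{r/n},\qquad\sum_\Omega|H_{it,a}|\le C\sqrt{nr^3},\qquad\sum_\Omega H_{it,a}^2\le\frac{Cn}r\Big(\frac rn+\frac{r^4}{NT}\Big)\le C.
$$

Combining these with (7), we get $\|\nabla F\|_2^2\le D_0$ and $|\partial_a^jF|\le D_j$ everywhere, with

$$
D_0=\frac{C\theta^2m}{\lambda\delta^2},\qquad D_1=C|\theta|\delta^3,\qquad D_2=\frac{C|\theta|}{\lambda\delta^2},\qquad D_3=\frac{C|\theta|\delta}\lambda .
$$

Both $D_1$ and $D_2$ are bounded by a constant.

**Interpolation.** Let $w$ have independent coordinates, where $w_a$ has the law of $E_a$ with probability $p$ and that of $G_a$ otherwise. Put $\varphi(p)=\mathbb Ee^{F(w)}$. Let $f_a(x)$ be $e^{F(w)}$ with coordinate $a$ set to $x$. Then

$$
\varphi'(p)=\sum_a\mathbb E\big[f_a(E_a')-f_a(G_a')\big],
$$

where the primed variables are independent copies.

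Expand $f_a$ around zero. The terms of order at most two cancel. So the $a$-th summand is bounded by the sum, over $\xi\in\{E_a',G_a'\}$, of

$$
\mathbb E\Big[|\xi|^3\sup_{|x|\le|\xi|}|f_a'''(x)|\Big].
$$

Choose a constant $B$ such that $\mathbb P(|w_a|\le B)\ge1/2$. Since $f_a$ does not depend on $w_a$, we may insert $\mathbf 1\{|w_a|\le B\}$ at the cost of a factor of two. On this event, setting coordinate $a$ to $x$ changes $F$ by at most $D_1(|\xi|+B)$, and changes $\partial_aF$ by at most $D_2(|\xi|+B)$. Also,

$$
|\partial_a^3e^F|\le\big(D_1(\partial_aF)^2+3D_1D_2+D_3\big)e^F.
$$

After integrating out the sub-Gaussian variable $\xi$, the $a$-th summand is therefore at most

$$
C\,\mathbb E\Big[e^{F(w)}\big(D_1(\partial_aF(w))^2+D_1D_2+D_3\big)\Big]
$$

in absolute value. Summing over $a$ yields

$$
|\varphi'(p)|/\varphi(p)\le C\big(D_1D_0+NT(D_1D_2+D_3)\big)\le C|\theta|\delta m/\lambda .
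$$

Integrating over $p\in[0,1]$ proves (12). ∎

### A.4 Proof of Corollary 2

Primes refer to the rounded pattern. It has the same never-treated units, and $\Omega'\supset\Omega$. So it is admissible, and Theorem 3 applies to it. Both coverage claims follow from $|\Omega'\setminus\Omega|\le2NT/K$ and $|\Omega'|\le|\Omega|/c_0$.

For the lengths, the triangle inequality gives

$$
\sum_\Omega\Big(\sqrt{\gamma^{\star\prime}_{it}}-\sqrt{\gamma^\star_{it}}\Big)^2\le C\sum_t\|Q_t'-Q_t\|_F^2+C\sum_i\|R_{\pi_i'}-R_{\pi_i}\|_F^2 .
$$

For nested index sets with Gram matrices $A'\preceq A$, the squared Frobenius distance between the two regression operators equals $\operatorname{tr}(A'^{-1}-A^{-1})$.

For $t>T_0$ we have $J_t'=J_{t^+}$, where $t^+$ is the first grid date at or after $t$. Telescoping over the grid bounds the first sum by $(2T/K)\,r/c_0$.

In the second sum, $A-A'$ is a sum of at most $2T/K$ matrices $v_sv_s^\top$. So each term is at most $c_0^{-2}\operatorname{tr}(A-A')\le Cr/K$.

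The total is at most $Cr(N+T)/K$. Lemma 1 and Cauchy–Schwarz complete the proof. ∎

## B Proofs of the lower bounds

We take $\sigma=1$ throughout.

### B.1 Proof of Theorem 2

Constants in this proof may depend on $\alpha$.

**Step 1: A family of instances.** Put $p=N/(2r)$ and $q=T/(2r)$. Pair the units, and divide the pairs into $r$ groups of $p$ pairs. Divide the *early* periods $t\le T/2$ into $r$ groups of size $q$, and do the same for the *late* periods. Write $g(i),g(t)\in[r]$ for the group labels. For $a_i,b_t\in\mathbb R^r$, define

$$
\begin{aligned}
M^\star_{it}&=\Gamma\big\langle e_{g(i)}+a_i/\Gamma,\;e_{g(t)}+b_t/\Gamma\big\rangle\\
&=\Gamma\mathbf 1\{g(i)=g(t)\}+a_{i,g(t)}+b_{t,g(i)}+\langle a_i,b_t\rangle/\Gamma .
\end{aligned} \tag{13}
$$

Set $b_t=0$ for early $t$. Draw all other coordinates independently and uniformly from $[-\nu,\nu]$. Our rules will treat exactly one unit in each pair, using only $E$ and independent randomness.

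For fixed $\nu$, as $\Gamma\to\infty$, the singular subspaces converge uniformly to the spans of the group indicators. So for large $\Gamma$, the required assumptions hold and all these patterns are admissible. Moreover, $\gamma^\star_{it}\to s^2:=1/p+1/q$.

Let $w_{it}s$ be the half-length of $\mathsf{CI}_{it}$, and put $\bar w=z+1/\phi(z)$. Consider the bounded loss

$$
\mathcal L=\mathrm{FCP}+\frac{2\phi(z)}m\sum_\Omega\min\{w_{it},\bar w\}.
$$

It suffices to prove that the Bayes risk satisfies

$$
\mathbb E\mathcal L\ge\alpha+2\phi(z)z+c\varepsilon. \tag{14}
$$

**Step 2: Reduction to a location problem.** Let $A_{i,g}$ be the average noise of unit $i$ over the early periods of group $g$. For late $t$, let $B_{t,g}$ be the average of $E_{jt}$ over the untreated units of group $g$. Put $Z_{it}=A_{i,g(t)}+B_{t,g(i)}$. Let $\mathcal R$ consist of:

- the pattern;
- the early noise of the untreated units;
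- the deviations of all other noise entries outside $\Omega$ from their averages $A_{i,g}$ or $B_{t,g}$.

We claim that it suffices to prove (14) for intervals that target $Z_{it}$ and depend only on $\mathcal R$ and independent randomness.

First drop the last term of (13). This moves each target by at most $r\nu^2/\Gamma$, which is absorbed by widening the intervals. Given the pattern, $E$ has a density. So the law of the data changes by $o(1)$ in total variation as $\Gamma\to\infty$.

Next reveal $a_j$ for each untreated unit. The data are then equivalent to $(\mathcal R,\widehat a,\widehat b)$, where

$$
\widehat a_i=a_i+A_{i,\cdot}\mathbf 1\{i\text{ treated}\},\qquad\widehat b_t=b_t+B_{t,\cdot}\quad(t\text{ late}).
$$

Each target equals a known function of $(\widehat a,\widehat b)$ minus $Z_{it}$. As $\nu\to\infty$, the law of $(\widehat a,\widehat b,\pi,E)$ is within $o(1)$ in total variation of the law of $(a,b,\pi,E)$. In the latter, $(a,b)$ is independent of $(\pi,E)$.

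The loss is bounded, and these errors do not depend on the procedure. Choosing $\nu$ and then $\Gamma$ large proves the claim. From now on we condition on the independent randomness.

**Step 3: A sufficient condition.** Suppose that every interval $I$ of half-length $ws$ satisfies

$$
\mathbb P(Z_{it}\notin I\mid\mathcal R)\ge2(1-\Phi(w))+c\varepsilon\,\mathbf 1\{z/2\le w\le2z\}. \tag{15}
$$

The function $2(1-\Phi(w))+2\phi(z)\min\{w,\bar w\}$ has minimum $\alpha+2\phi(z)z$, attained at $w=z$. Outside $[z/2,2z]$, it exceeds this minimum by a positive constant. Since $\varepsilon\le1$, condition (15) implies

$$
\mathbb E[\mathcal L\mid\mathcal R]\ge\alpha+2\phi(z)z+c\varepsilon. \tag{16}
$$

**Step 4: The case $T\le N$.** Let $x_i=\sqrt q\,A_{i,\cdot}\sim\mathcal N(0,I_r)$, and put $h(y)=\frac18\tanh((y-r)/\sqrt r)$. In the pair $\{i,i'\}$, treat unit $i$ with probability

$$
\tfrac12+h(\|x_i\|_2^2)-h(\|x_{i'}\|_2^2).
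$$

This rule uses only early noise.

Given $\mathcal R$, the vector $x_i$ of a treated unit has density proportional to $f(\|x\|_2^2)e^{-\|x\|_2^2/2}$. Here $f-h$ is constant, $1/4\le f\le3/4$, and $0\le f'\le1/8$. Since $f'\le f/2$, this density is radially nonincreasing. Also, $B_{t,g(i)}\sim\mathcal N(0,1/p)$ is independent of $(x_i,\mathcal R)$. Hence $Z_{it}$ is conditionally symmetric and unimodal, and the best interval of a given length is centered at zero.

Let $\tau^2=1/(qs^2)\ge1/2$, and let $\zeta,\zeta'$ be independent standard normal variables. Define

$$
\psi(y)=\mathbb P\big(|\tau y+\sqrt{1-\tau^2}\,\zeta'|>w\big),\qquad\bar f(y)=\mathbb Ef(y^2+\chi^2_{r-1}).
$$

The centered interval misses with probability

$$
2(1-\Phi(w))+\frac{\mathbb E\big[(\bar f(\zeta)-\bar f(\zeta'))(\psi(\zeta)-\psi(\zeta'))\big]}{2\,\mathbb E\bar f(\zeta)}.
$$

Both $\psi$ and $\bar f$ are nondecreasing in $|y|$, so the integrand is nonnegative.

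Now let $w\in[z/2,2z]$. Put $y_0=z/4$ and $c_1=\mathbb P(|\zeta|\le z/4)$. Then $\psi\le1-c_1$ on $|y|\le y_0$. There is also a constant $y_1\ge y_0+1$ such that $\psi\ge1-c_1/2$ on $|y|\ge y_1$.

By Chebyshev's inequality, $|\chi^2_{r-1}-r|\le2\sqrt r$ with probability at least $1/2$. Moreover, $f'(y)\ge c/\sqrt r$ whenever $|y-r|\le(2+y_1^2)\sqrt r$. It follows that $\bar f(y_1)-\bar f(y_0)\ge c/\sqrt r$.

Restricting the expectation to $\{|\zeta|\ge y_1,\ |\zeta'|\le y_0\}$ gives an excess of at least $c/\sqrt r\ge c\varepsilon$. This proves (15), and hence (14).

**Step 5: The case $T>N$.** Here selection imitates a weak factor aligned with treatment status. The construction adapts quiet planting [KZ09] and the second moment calculation for spiked matrices (e.g., [PWBM18]).

Put $\vartheta=\varepsilon/8$, and define an auxiliary law $\mathsf P$ for $(\pi,E)$ as follows. Choose the treated member of each pair uniformly. Let $\varsigma_j=1$ for untreated units and $\varsigma_j=-1$ for treated units. Start from standard Gaussian noise, and add $\varsigma_j\eta_{t,g(j)}$ to each late entry $(j,t)$. The variables $\eta_{t,g}$ are i.i.d. $\mathcal N(0,\vartheta/p)$.

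The actual law $\mathsf Q$ draws $E$ with i.i.d. standard normal entries. It then draws $\pi$ from $\mathsf P(\pi\mid E)$, which is a legitimate adoption rule. We claim that

$$
\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)\le r. \tag{17}
$$

The conditional laws of $\pi$ given $E$ agree, so it suffices to compare the laws of the late noise. These factor over the $r$ groups. Within one group, write the Gaussian noise as $G_1+G_2$, where the two matrices have independent $\mathcal N(0,1/2)$ entries. Let $\mathsf Q_1$ be the law of $G_1$, and $\mathsf P_1$ the law of $G_1+\varsigma\eta^\top$. With $S$ a sum of $p$ independent signs, and primes denoting independent copies,

$$
1+\chi^2(\mathsf P_1\|\mathsf Q_1)=\mathbb Ee^{2\langle\varsigma,\varsigma'\rangle\langle\eta,\eta'\rangle}=\mathbb E\Big(1-\frac{16\vartheta^2S^2}{p^2}\Big)^{-T/4}\le\mathbb Ee^{S^2/(4p)}\le\sqrt2 .
$$

We used $16\vartheta^2\le1/4$ and $T\vartheta^2\le p/32$. In particular, $\mathrm{KL}(\mathsf P_1\|\mathsf Q_1)\le1$.

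Talagrand's inequality [Tal96] states that $W_2^2(\mathsf P_1,\mathsf Q_1)\le2v\,\mathrm{KL}(\mathsf P_1\|\mathsf Q_1)$ when $\mathsf Q_1=\mathcal N(0,vI)$. So $W_2^2\le1$. Couple the two laws optimally and add $G_2$. Two shifts $x,y$ of $G_2$ have divergence $\|x-y\|_F^2$ in either direction. By joint convexity of relative entropy, each group contributes at most one to (17). This proves the claim.

Under $\mathsf P$, given $\mathcal R$, the averages $A_{i,g}$ of the treated units and the averages $B_{t,g}$ are independent centered Gaussians. Their variances are $1/q$ and $(1+\vartheta)/p$. Since $q\ge p$, each $Z_{it}$ has variance at least $(1+\vartheta/2)s^2$. Thus (15) and (16) hold under $\mathsf P$, for every value of $\mathcal R$.

It remains to transfer (16) to $\mathsf Q$. Each $A_{i,g}$ appears in $q$ entries of $Z$, and each $B_{t,g}$ appears in $p$ entries. So the conditional covariance of $Z$ has norm at most $3$, and its correlation matrix has norm at most $3p$.

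Let $D=\mathbb E_{\mathsf P}[\mathcal L\mid\mathcal R]-\mathcal L$. The lengths are functions of $\mathcal R$, so $D$ is an average of centered indicators. Inequality (11), applied conditionally, and Hoeffding's lemma give

$$
\log\mathbb E_{\mathsf P}e^{uD}\le\frac{3pu^2}{8m}=\frac{3u^2}{4rT}.
$$

Combine this with (17) and the variational inequality $u\,\mathbb E_{\mathsf Q}D\le\mathrm{KL}(\mathsf Q\|\mathsf P)+\log\mathbb E_{\mathsf P}e^{uD}$. Optimizing over $u>0$ yields

$$
\mathbb E_{\mathsf Q}D\le\sqrt{3/T}\le\varepsilon\sqrt{6r/N}.
$$

For $N\ge C_\alpha r$, this is at most half of the excess in (16). Hence (14) holds under $\mathsf Q$. ∎

### B.2 Proof of Proposition 1

We thin two Gaussian laws to a common sub-density, a device familiar from lower bounds for missing data [MVB+24].

Let $\mathcal H$ be a set of $k$ late periods. In (13), take $a=0$ and $b_t=\pm k^{-1/2}\mathbf 1_r\,\mathbf 1\{t\in\mathcal H\}$, with $\Gamma$ large. The two matrices satisfy the assumptions and differ as claimed. The statistic

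$$
y_i=k^{-1/2}\sum_{t\in\mathcal H}\big(Y_{it}(0)-\Gamma\mathbf 1\{g(i)=g(t)\}\big)
$$

has law $\mathcal N(\pm1,1)$. The component of row $i$ orthogonal to $\mathbf 1_{\mathcal H}$ is independent of $y_i$, and its law does not depend on the sign.

Independently across units, let unit $i$ remain untreated with probability $\min\{1,e^{\mp2y_i}\}$. Under either sign, the sub-density of $y_i$ on this event is

$$
\min\{\phi(y-1),\phi(y+1)\}.
$$

For a treated unit, only the early entries of $Y(0)$ are observed, and they are independent of $y_i$. The data therefore have the same law under both signs.

Each unit remains untreated with probability $2\Phi(-1)\in(0.31,0.32)$. By Hoeffding's inequality, the untreated fraction of every group lies in $[1/4,1/2]$ with probability at least $1-2re^{-cN/r}$. On this event the pattern is admissible. ∎
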